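# When root-N corrections for nonrandom assignment and missing outcomes do not combine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double weighting estimates treatment effects at the root-$N$ rate, with no model for the outcome, when the treatment and response probabilities follow correct parametric models. This paper asks whether it is enough that each of the two models supports root-$N$ estimation on its own. The covariate distribution is taken as known, outcomes are bounded but otherwise unrestricted, and overlap is strict. The answer is no. For every $\delta>0$ there are two models, each allowing root-$N$ estimation of the average treatment effect when the other probability is known, whose joint minimax error is at least of order $N^{-7/19-\delta}$. The loss has a universal limit. For arbitrary function classes and any fixed number of selection stages, separate root-$N$ estimability implies the joint rate $N^{-1/3}$. No larger exponent holds for every number of stages. No larger exponent holds even with two stages if treatment status is unrecorded for nonrespondents. With two stages and recorded treatment status, the worst-case exponent is placed between $1/3$ and $7/19$ but is not determined.

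## 1 Introduction

An observational study with missing outcomes selects its usable sample twice, first through treatment assignment and then through response. Negi (2020) removes both selections by multiplying two inverse probability weights, extending the single weight of Wooldridge (2007). In the first half of that theory, no conditional model for the outcome needs to be correct. Both probabilities follow correct parametric models, and the doubly weighted estimator converges at the root-$N$ rate.

For one weight, a parametric model is more than is needed [Hirano, Imbens and Ridder (2003), Robins et al. (2008)]. The furthest one could hope to extend the doubly weighted theory is therefore a composition principle: *any two models that support root-$N$ estimation separately also support it jointly.* This paper shows that the principle is false and finds what can be guaranteed in its place. Throughout, the covariate distribution is known, overlap is strict, and outcomes are bounded but otherwise unrestricted.

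The first result is a lower bound for all estimators. I construct a model in which the average treatment effect (ATE) is root-$N$ estimable if either probability is known. When both are unknown, the best exponent is arbitrarily close to $7/19$. That exponent is attained by an estimator that ignores both weighting models, so in combination they are nearly worthless. The reason is that response rates under treatment are learned only among the treated, whose covariate distribution depends on the unknown propensity score. With more selection stages, as in a panel with several waves of attrition, the exponent in the construction falls toward $1/3$.

The second result is that it can never fall below $1/3$. If every stage is root-$N$ estimable on its own, then the ATE can be estimated at rate $N^{-1/3}$, with no logarithmic factor. The function classes are arbitrary, and the estimators that solve the separate problems may be of any form. More generally, a separate rate $N^{-\rho}$ with $\rho\le 1/2$ yields the joint rate $N^{-\rho/(2-\rho)}$. This exponent is the best one valid for all numbers of stages. It is also the best for two stages when treatment status is not recorded for nonrespondents.

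The closest earlier work concerns either one selection stage or sufficient conditions for several. Robins and Ritov (1997) show that, with an unrestricted outcome regression, uniformly valid estimation requires knowledge about the selection probability. Lower bounds are available for smoothness classes, discrete covariates and neighborhoods of given first-step estimates [Robins et al. (2009), Zeng et al. (2024), Jin and Syrgkanis (2025)]. For several stages, root-$N$ results typically restrict products of errors in the probabilities and the outcome regressions [Luedtke et al. (2017), Bolouri (2026)]. Aronow and Lopatto (2026) show, for variance estimation, that a rough unknown covariate density can slow the minimax rate. Here the roughness is created by the first selection stage. I know of no published counterpart to the counterexample or to the universal rate.

The proofs use several existing ideas. The pair estimator is a second-order U-statistic in the manner of Robins et al. (2008), and the lower bounds compare two mixtures as in Robins et al. (2009). The upper bound turns an estimator of one number into a way of learning a function, in the spirit of Kothari and Livni (2018). It uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012), and the information bound of Yang and Barron (1999). Its regression step is a multiaccuracy fit [Hébert-Johnson et al. (2018), Kim et al. (2022)].

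Section 2 sets out the framework. Section 3 gives the lower bounds and section 4 gives the universal rate. Section 5 collects the implications for average and quantile treatment effects, and section 6 concludes. Proofs are in the appendix.

## 2 Potential outcomes and the weighting models

Let $Y(0)$ and $Y(1)$ be potential outcomes, $W$ the treatment indicator, $Y=Y(W)$, and $X$ the covariates. Selection occurs in $L\ge2$ stages, the first of which is treatment assignment. The later stages have response indicators $S_2\ge\dots\ge S_L\equiv S$, and $Y$ is observed when $S=1$. With $S_1\equiv1$, define
$$p(x)=\mathbb P(W=1\mid X=x),\qquad r_{gl}(x)=\mathbb P(S_l=1\mid S_{l-1}=1,W=g,X=x).$$
The complete case indicator for group $g$ is $D_g=S\cdot 1\{W=g\}$. Its conditional mean is
$$\pi_1=p\prod_{l=2}^L r_{1l}\qquad\text{or}\qquad \pi_0=(1-p)\prod_{l=2}^L r_{0l}.$$
For $L=2$, the ratio $D_g/\pi_g(X)$ is the double weight of Negi (2020).

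**Assumption 1** (Ignorability and overlap). *The $N$ units are i.i.d., and $X$ has a known distribution $\nu$. In addition,*

*i) $Y(0),Y(1)\in[0,1]$, and $\{Y(0),Y(1)\}$ is independent of $(W,S_2,\dots,S_L)$ given $X$;*

*ii) $p\in\mathcal G$ and $r_{gl}\in\mathcal R_{gl}$, where these are known nonempty classes of measurable functions with values in $[\kappa,1-\kappa]$, for some $\kappa>0$.* □

A *model* consists of all distributions that satisfy assumption 1 for given $\nu$, $\mathcal G$ and $\mathcal R_{gl}$. None of these changes with $N$.

I consider two kinds of data. With *full records*, as in Negi (2020), one observes $(X,W,S_2,\dots,S_L,SY)$. With *respondent records*, one observes only $(X,S,SW,SY)$. For $\Delta_{\rm ate}=\mathbb E[Y(1)-Y(0)]$, let
$$M_N^{\rm full}\le M_N^{\rm resp}$$
be the two values of the minimax risk $\inf_{\hat\Delta}\sup\mathbb E|\hat\Delta-\Delta_{\rm ate}|$, with the supremum taken over the model.

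The *single weighting problem* for a class $\mathcal F$ is to estimate $\mathbb E[Y]$ from $n$ i.i.d. copies of $(X,A,AY)$. Here $X\sim\nu$, $A$ is binary with $\mathbb P(A=1\mid X=\cdot)\in\mathcal F$, and $Y\in[0,1]$ is independent of $A$ given $X$ but otherwise unrestricted. Say that $\mathcal F$ *has rate* $\rho$ if the minimax mean absolute error in this problem is $O(n^{-\rho})$.

**Assumption 2** (Separate estimability). *For some $\rho\in(0,1/2]$, the classes $\mathcal G$, $1-\mathcal G$ and all $\mathcal R_{gl}$ have rate $\rho$.* □

The leading case is $\rho=1/2$. It is convenient to write
$$\lambda=2/\rho-1,$$
so that $\lambda=3$ in that case. Constants denoted by $c$ or $C$, or hidden in $\lesssim$, may depend on the model. They do not depend on the sample size or on the distribution within the model.

The first lemma confirms that, under assumption 2, no single stage is an obstacle.

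**Lemma 1** (One unknown weight). *Under assumptions 1 and 2, suppose that the probabilities of all but one stage are known. Then, with full records, $\Delta_{\rm ate}$ can be estimated with mean absolute error $O(N^{-\rho})$, uniformly over the model.* □

## 3 Lower bounds when all weights are unknown

All examples use a *block design*. The covariate is $X=(b,t)$, where $b=1,2,\dots$ is a block and $t$ is one of finitely many slots. The cell probabilities are
$$\nu(b,t)\propto b^{-1-\alpha_t},\qquad \alpha_t>0. \tag{1}$$
One may think of blocks as sites and slots as subgroups within a site.

A single weight can be estimated from pairs of units in the same block, provided its value is an affine function of the probabilities in that block.

**Lemma 2** (Estimation from pairs). *In a block design, suppose there are constants $c_t$ and $c_{tt'}$ such that*
$$\frac1{f(b,t)}=c_t+\sum_{t'}c_{tt'}f(b,t')\qquad\text{for all } f\in\mathcal F\text{ and all }(b,t).$$
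*Suppose also that $c_{tt'}\ne0$ only if*
$$\alpha_t\le\alpha_{t'}\le\lambda\alpha_t-1\qquad\text{and}\qquad\rho\,\alpha_{t'}<\alpha_t. \tag{2}$$
*Then $\mathcal F$ has rate $\rho$.* □

For the opposite direction, give each block a type $z_b$ from a finite set $\mathcal Z$. Let the selection probabilities in cell $(b,t)$ be fixed functions of $(z_b,t)$, and suppose that every sequence of types is allowed by the model. Single out one slot, labeled $0$. A unit's *record* is the observed part of its selection indicators.

Fix a linear functional $\ell(\phi)=\sum_z\ell_z\phi(z)$ with $\ell(1)=1$. The coefficients $\ell_z$ may be negative. Call a multiset of slots $\{t_1,\dots,t_n\}$ *silent* if
$$\ell(\phi_1\cdots\phi_n)=0$$
whenever each $\phi_i(z)$ is the probability of some record in slot $t_i$, and at least one of these records is a treated complete case in slot $0$.

**Lemma 3** (Silent blocks). *There are constants $c>0$ and $K_0$ for which the following holds. Let $K\ge K_0$. Suppose that, with probability at least $3/4$, the sampled slots form a silent multiset in every block $b$ with $K<b\le2K$. Then the minimax risk for $\Delta_{\rm ate}$, under the kind of records considered, is at least $cK^{-\alpha_0}$.* □

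### 3.1 A simple example

Take $L=2$ and a single slot, with $\nu(b)\propto b^{-3/2}$. In each block, let the treatment probability $p$ and the treated response probability $r$ each equal $1/3$ or $2/3$. Let controls respond with probability $1/2$.

On these two values, $1/f=\frac92(1-f)$. Lemma 2 therefore gives assumption 2 with $\rho=1/2$.

Now choose functionals with $\ell_p(1)=\ell_r(1)=1$, $\ell_p(p^2)=0$ and $\ell_r(r)=0$, and let $\ell$ be their product. Every full record has a probability in the span of $1$, $p$ and $pr$. Since $\ell$ annihilates $pr$, $p^2r$ and $p^2r^2$, a block with at most two units is silent.

The probability that some block in $(K,2K]$ has three or more units is $O(N^3K^{-7/2})$. Taking $K$ to be a large multiple of $N^{6/7}$ in lemma 3 gives
$$M_N^{\rm full}\ge cN^{-3/7}.$$
Root-$N$ estimability is thus lost even though each probability takes only two values.

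### 3.2 The general construction

The loss is larger when the information about each weight sits in a small subgroup. Define
$$\alpha_*=\frac1{\lambda-1},\qquad \zeta=\frac1{(\lambda+1)^L-2^L},\qquad e_L=\frac{\alpha_*+\zeta}{1+\alpha_*+\zeta}.$$
Then $1/\lambda<e_L<\rho$, and $e_L\to1/\lambda$ as $L\to\infty$. For $\rho=1/2$, one has $e_2=7/19$ and $e_3=29/85$.

**Theorem 1** (Lower bound with full records). *Let $\rho\in(0,1/2]$, $L\ge2$ and $\delta>0$. There is a model satisfying assumptions 1 and 2, with $\kappa=1/3$, such that for all large $N$,*
$$cN^{-e_L-\delta}\le M_N^{\rm full}\le CN^{-e_L}.$$
*The upper bound is attained by an estimator that does not use $\mathcal G$ or any $\mathcal R_{gl}$.* □

In the construction, each selection probability can be read off from a companion unit in a rarer subgroup. But the companion for a later stage has itself passed through the earlier stages, so it needs companions of its own. The number of units required doubles with each stage, and the sample contains too few blocks with all of them.

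If treatment status is unrecorded for nonrespondents, one probability can cancel the information about the other. Two stages then suffice to approach the exponent $1/\lambda$.

**Theorem 2** (Lower bound with respondent records). *Let $\rho\in(0,1/2]$ and $\delta>0$. There is a model with $L=2$ satisfying assumptions 1 and 2, with $\kappa=1/3$, such that for all large $N$,*
$$M_N^{\rm resp}\ge cN^{-\rho/(2-\rho)-\delta}.\qquad\square$$

## 4 A rate that is always attainable

Assumption 2 concerns estimators of one number. These estimators cannot simply be applied in sequence, because the units reaching a later stage do not have covariate distribution $\nu$. I show instead that the mere existence of such an estimator limits the size of the class.

For $a\in(0,1]$, define
$$H_a(u)=\int\min\{u^2/a,\ |u|\}\,d\nu .$$
For functions bounded by one, $H_1$ is the squared $L_2$ norm, and $H_a$ approaches the $L_1$ norm as $a\to0$. An *$(a,\varepsilon)$-net* of $\mathcal F$ is a subset that contains, for each $f\in\mathcal F$, some $f'$ with $H_a(f-f')\le\varepsilon$. Let $\mathcal N_a(\varepsilon)$ be the smallest size of such a net.

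**Lemma 4** (Estimability bounds entropy). *Suppose that $\mathcal F$ has rate $\rho\in(0,1/2]$ and that its members take values in $[\kappa,1-\kappa]$. Then there is a constant $C$ such that, for all $a,\varepsilon\in(0,1]$,*
$$\log\mathcal N_a(\varepsilon)\le C\,\varepsilon^{1-\lambda}a^{1/\lambda-1}. \tag{3}$$
□

The proof shows that, while the data leave the function uncertain, each new batch must reveal a fixed amount of information about one noisy sample of its values. That sample holds only a limited amount of information, so the uncertainty cannot last long.

Unlike the rate $\rho$, the bound (3) is preserved when finitely many classes are multiplied. It leads to the main upper bound.

**Theorem 3** (Universal rate). *Under assumptions 1 and 2, for each $g=0,1$ there is an estimator $\hat\theta_g$, using only the observations of $(X,D_g,D_gY)$, such that*
$$\sup\ \Big(\mathbb E\big[(\hat\theta_g-\mathbb E[Y(g)])^2\big]\Big)^{1/2}\le CN^{-\rho/(2-\rho)},$$
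*where the supremum is over the model.* □

The estimator averages
$$\frac{D_gY}{\hat\pi(X)}-\hat\eta(X)\{D_g-\hat\pi(X)\} \tag{4}$$
over one third of the sample. The other two thirds provide $\hat\pi$ and $\hat\eta$. Since the outcome regression is unrestricted, $\hat\eta$ need not be close to its target. It only has to match the target in the directions in which $\hat\pi$ may be wrong, and (3) limits the number of those directions.

The same proof applies with $Y$ replaced by any fixed function $q(Y,X,\theta)\in[0,1]$. Each value of a bounded M-estimation objective can therefore be estimated at this rate.

## 5 Estimation of treatment effects

### 5.1 Average treatment effect

Let $E_L^{\rm full}(\rho)$ be the supremum of the numbers $e$ such that $M_N^{\rm full}=O(N^{-e})$ in every $L$-stage model satisfying assumptions 1 and 2. Define $E_L^{\rm resp}(\rho)$ in the same way. Theorems 1 to 3 immediately give the following.

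**Corollary 1** (Worst-case exponents). *For $\rho\in(0,1/2]$ and $L\ge2$,*
$$\frac{\rho}{2-\rho}\le E_L^{\rm full}(\rho)\le e_L<\rho,\qquad\quad \lim_{L\to\infty}E_L^{\rm full}(\rho)=E_2^{\rm resp}(\rho)=\frac{\rho}{2-\rho}.\qquad\square$$

### 5.2 Quantile treatment effects

The unconditional quantile treatment effect, $\mathrm{UQTE}_\tau$, is the difference between the $\tau$-quantiles of $Y(1)$ and $Y(0)$. Its doubly weighted estimator relies entirely on the weights, and it faces the same limits.

**Corollary 2** (Unconditional quantiles). *Fix $\tau\in(0,1)$. Restrict each model to distributions under which $Y(0)$ and $Y(1)$ have densities of at least $1/2$ on $[0,1]$. Then the lower bounds of theorems 1 and 2 hold for $\mathrm{UQTE}_\tau$. Under assumptions 1 and 2, $\mathrm{UQTE}_\tau$ can be estimated from respondent records with mean absolute error $O(N^{-\rho/(2-\rho)})$, uniformly over the restricted model.* □

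**Summary.** Under assumptions 1 and 2 with $\rho=1/2$, the worst-case exponents for the ATE are as follows.

| Unknown probabilities | Data | Worst-case exponent |
|---|---|---|
| One stage | Full records | $1/2$ |
| Two stages | Full records | In $[1/3,\,7/19]$ |
| Three stages | Full records | In $[1/3,\,29/85]$ |
| $L$ stages, $L\to\infty$ | Full records | Tends to $1/3$ |
| Two stages | Respondent records | $1/3$ |

## 6 Conclusion

The parametric assumptions behind double weighting cannot be replaced by the requirement that each weight be root-$N$ estimable on its own. With a known covariate distribution and unrestricted bounded outcomes, that requirement guarantees the cube-root rate, and no better exponent holds across all numbers of stages.

Three limitations remain. The exact worst-case exponent for a fixed number of fully recorded stages is not determined. The upper bounds, including those for the separate problems in the examples, use knowledge of $\nu$. Finally, the estimator in theorem 3 searches over finite nets, and I make no claim that it can be computed efficiently.

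## Appendix: Proofs

### Proof of Lemma 1

Fix $g$. Write $f_1,\dots,f_L$ for the stage probabilities whose product is $\pi_g$, and suppose that only $f_l$ is unknown.

Retain each unit that passed the first $l-1$ stages with probability $\kappa^L/\prod_{i<l}f_i(X)$. The number retained, $n'$, is binomial with parameters $(N,\kappa^L)$. Given $n'$, the retained units are i.i.d. with covariate distribution $\nu$.

Let $A$ indicate passing stage $l$. When $A=1$, use the outcome $\kappa^LD_gY/\prod_{i>l}f_i(X)$. It lies in $[0,1]$ and has conditional mean $\kappa^L\mathbb E[Y(g)\mid X]$. This is a single weighting problem for the class of $f_l$. Hence $\mathbb E[Y(g)]$ can be estimated with error at most $C\,\mathbb E[\max(n',1)^{-\rho}]\lesssim N^{-\rho}$. ∎

### Proof of Lemma 2

Let $m(x)=\mathbb E[AY\mid X=x]$, so that $\mathbb E[Y]=\sum_x\nu(x)m(x)/f(x)$. The terms involving $c_t$ are estimated by a sample mean. It remains to estimate
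$$\sum_b\nu(b,t)\,m(b,t)\,f(b,t')$$
for each pair $(t,t')$ satisfying (2).

Put $K=\lceil n^{\rho/\alpha_t}\rceil$, and average the kernel
$$\sum_{b\le K}\frac{1\{X_i=(b,t),\,X_j=(b,t')\}}{\nu(b,t')}\,A_iY_iA_j$$
over ordered pairs $i\ne j$. Its expectation is the desired sum truncated at $K$. The bias is therefore $O(K^{-\alpha_t})=O(n^{-\rho})$.

By the variance formula for a second-order U-statistic, the variance is at most a constant times
$$\frac1n+\frac1n\sum_{b\le K}\frac{\nu(b,t)^2}{\nu(b,t')}+\frac1{n^2}\sum_{b\le K}\frac{\nu(b,t)}{\nu(b,t')}.$$
The terms of the first sum are of order $b^{-1+\alpha_{t'}-2\alpha_t}$. By (2), $\alpha_{t'}-2\alpha_t$ is strictly less than the nonnegative number $\alpha_t(1/\rho-2)$. That sum is thus $O(K^{\alpha_t(1/\rho-2)})=O(n^{1-2\rho})$.

The second sum is $O(K^{1+\alpha_{t'}-\alpha_t})$, which by (2) is $O(K^{(\lambda-1)\alpha_t})=O(n^{2-2\rho})$. The variance is therefore $O(n^{-2\rho})$. ∎

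### Proof of Lemma 3

Define two priors, indexed by $\pm$. Independently for $K<b\le2K$, draw $(z_b,s_b)\in\mathcal Z\times\{0,1\}$ with probabilities
$$\frac1{2|\mathcal Z|}\pm c_0\ell_z(2s-1),$$
where $c_0>0$ is small enough to make these nonnegative. Fix the types of all other blocks.

Let $\tilde Y=s_b$ in the cells $(b,0)$ with $K<b\le2K$, and let $\tilde Y$ be an independent fair coin in all other cells. With $U$ independent and uniform on $[0,1]$, put
$$Y(1)=(\tilde Y+U)/2,\qquad Y(0)=U.$$
Then $\Delta_{\rm ate}=\beta/2$, where
$$\beta=\mathbb E[\tilde Y]-\tfrac12=\sum_{K<b\le2K}\nu(b,0)\,(s_b-\tfrac12).$$
Under the two priors, $\beta$ has mean $\pm c_0\sum_{K<b\le 2K}\nu(b,0)$, which is of order $K^{-\alpha_0}$. Its standard deviation is $O(K^{-\alpha_0-1/2})$. For large $K$, Chebyshev's inequality gives $\pm\beta\ge c_1K^{-\alpha_0}$ with prior probability at least $7/8$.

Condition on all sampled covariates. The blocks are then independent under either mixture. Given $(z,s)$, the likelihood of the data in a perturbed block is $\phi_1(z)\cdots\phi_n(z)\,h(s)$. Here the $\phi_i$ are record probabilities and $h(s)$ is the density of the observed outcomes. The two mixture likelihoods for that block differ by
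$$2c_0\,\ell(\phi_1\cdots\phi_n)\,\{h(1)-h(0)\}.$$
If the block has no treated complete case in slot $0$, then $h(1)=h(0)$. If it has one and its multiset is silent, then $\ell(\phi_1\cdots\phi_n)=0$. The two mixtures of the whole sample are therefore within total variation distance $1/4$.

Use the sign of any estimator to test between the mixtures. The two error probabilities sum to at least $3/4$. After removing the two exceptional prior events, they sum to at least $1/2$. Under one of the priors, the estimation error is thus at least $c_1K^{-\alpha_0}/2$ with probability at least $1/4$. ∎

### Proof of Theorem 1

**The model.** Fix an integer $J\ge2$ and distinct numbers $v_1,\dots,v_J\in[1/3,2/3]$. The slots are $t\in\{0,1,\dots,J\}^L$, and slot $0$ is the zero vector. The *support* of $t$ is the set of its nonzero coordinates, and $|t|$ is the size of that set. In (1), take
$$\alpha_t=\alpha_*+\lambda^{|t|}\zeta .$$

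A *line in direction $l$* is a set of $J+1$ slots that agree in every coordinate except the $l$-th. The class $\mathcal F_l$ consists of all functions obtained as follows. In each block, give each line in direction $l$ an arbitrary label $z\in\{1,\dots,J\}$. On that line, set
$$f_l(b,t)=\begin{cases}v_z,& t_l=0,\\ 2/3,& t_l=z,\\ 1/3,&\text{otherwise.}\end{cases}$$
Take $\mathcal G=\mathcal F_1$. For $l\ge2$, take $\mathcal R_{1l}=\mathcal F_l$ and $\mathcal R_{0l}=\{1/2\}$.

**Separate estimability.** If $t_l\ne0$, then $f_l(b,t)$ has only two possible values. Both $1/f_l(b,t)$ and $1/\{1-f_l(b,t)\}$ are then affine in $f_l(b,t)$. Condition (2) holds with $t'=t$, because $\alpha_t\ge\alpha_*$.

If $t_l=0$, let $t^{(j)}$ be the slot on the same line whose $l$-th coordinate is $j\ge1$. Then $1\{z=j\}=3f_l(b,t^{(j)})-1$. Every function of $z$, including both reciprocals, is therefore affine in the values $f_l(b,t^{(j)})$.

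For these slots, $\alpha_{t^{(j)}}=\lambda\alpha_t-1\ge\alpha_t$. Since $\rho=2/(\lambda+1)$, the remaining condition $\rho\alpha_{t^{(j)}}<\alpha_t$ is equivalent to $\lambda^{|t|}\zeta<\alpha_*$. It holds because $|t|\le L-1$ and
$$(\lambda+1)^L-2^L=(\lambda-1)\sum_{i=0}^{L-1}(\lambda+1)^i2^{L-1-i}>(\lambda-1)\lambda^{L-1}.$$
Lemma 2 now shows that $\mathcal F_l$ and $1-\mathcal F_l$ have rate $\rho$, so assumption 2 holds.

**Silent multisets.** Let the type of a block be the list of all its labels. Invertibility of the Vandermonde matrix gives numbers $w_1,\dots,w_J$ with
$$\sum_zw_z=1,\qquad \sum_zw_zv_z^{\,k}=0\quad\text{for }1\le k\le J-1. \tag{5}$$
Let $\ell$ be the product of this functional over all labels. I claim that a multiset is silent if it has at most $J-1$ elements and some subset of $\{1,\dots,L\}$ is not the support of any of its slots.

Write $P_l(t)=f_1(b,t)\cdots f_l(b,t)$. Every record probability in slot $t$ is a linear combination of $1,P_1(t),\dots,P_L(t)$, and a treated complete case has probability $P_L(t)$. It is therefore enough to show that $\ell$ annihilates each product of at most $J-1$ factors $P_l(t)$ that includes $P_L(0)$ and uses only slots from the multiset.

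For such a product, let $\mathcal A_l$ be the set of slots $t$ for which some $P_i(t)$ with $i\ge l$ is a factor. These are the slots in which $f_l$ appears, and
$$0\in\mathcal A_L\subseteq\dots\subseteq\mathcal A_1.$$
The product splits into functions of individual labels, so its image under $\ell$ is a product over labels. Suppose this image is nonzero.

Take $t\in\mathcal A_l$ with $t_l=0$. Then $\mathcal A_l$ must contain another slot on the line through $t$ in direction $l$. Otherwise the function of that line's label would be $v_z^k$ with $1\le k\le J-1$, which (5) annihilates.

Apply this observation for $l=L,L-1,\dots,1$, starting from slot $0$. By induction, every subset of $\{l,\dots,L\}$ is the support of a slot in $\mathcal A_l$. For $l=1$ this contradicts the assumption on the multiset, which proves the claim.

**The lower bound.** The smallest exponent in (1) is $\alpha_0=\alpha_*+\zeta$. Put $x=NK^{-1-\alpha_0}$. A given block in $(K,2K]$ contains at least $J$ units with probability at most $(Cx)^J$. It contains units with all $2^L$ supports with probability at most
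$$\prod_{I\subseteq\{1,\dots,L\}}CNK^{-1-\alpha_*-\lambda^{|I|}\zeta}=(Cx)^{2^L}K^{-\zeta\{(\lambda+1)^L-2^L\}}=(Cx)^{2^L}K^{-1}.$$

Choose $K=\lceil(C'N)^{1/(1+\alpha_0-1/J)}\rceil$, so that $x\le K^{-1/J}/C'$. Summing over the $K$ blocks, the probability that some block is not silent is at most $(C/C')^J+(C/C')^{2^L}$. This is below $1/4$ for large $C'$. Lemma 3 gives
$$M_N^{\rm full}\ge cN^{-\alpha_0/(1+\alpha_0-1/J)}.$$
The exponent $\alpha_0/(1+\alpha_0-1/J)$ is at most $e_L+\delta$ when $J$ is large.

**The upper bound.** For group $g$, let $n_x$ be the number of complete cases in cell $x$. Let $\bar Y_x$ be their mean outcome, set to zero if $n_x=0$. Estimate $\mathbb E[Y(g)]$ by $\sum_x\nu(x)\bar Y_x$.

The expected mass of the empty cells is at most
$$\sum_x\nu(x)e^{-\kappa^LN\nu(x)}\lesssim\sum_x\min\{\nu(x),1/N\}\lesssim N^{-\alpha_0/(1+\alpha_0)}=N^{-e_L}.$$
Given the counts, the errors in the nonempty cells are independent with mean zero. Their expected total variance is at most $\sum_x\nu(x)^2\,\mathbb E[1\{n_x>0\}/n_x]\lesssim1/N$. Since $e_L<1/2$, the result follows. ∎

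### Proof of Theorem 2

Use the slots $t\in\{0,\dots,J\}$, with $\alpha_t=\alpha_*$ for all $t$. Take $v_z$ and $w_z$ as in the preceding proof. In each block, each of the three probability functions has its own arbitrary label $z\in\{1,\dots,J\}$, and takes the following values.

| Function | $t=0$ | $t=z$ | Other $t$ |
|---|---|---|---|
| $p$ | $1/2$ | $2/3$ | $1/3$ |
| $r_{12}$ | $v_z$ | $1/3$ | $2/3$ |
| $r_{02}$ | $1/2$ | $2/3$ | $1/3$ |

In each class, every function of the label is affine in the values at slots $1,\dots,J$. Condition (2) holds because $\lambda\alpha_*-1=\alpha_*$. Lemma 2 gives assumption 2.

Now restrict to mechanisms in which the three labels of each block agree. In every slot $t\ne0$,
$$p\,r_{12}=(1-p)\,r_{02}=2/9,$$
so the probabilities of respondent records there do not depend on $z$. In slot $0$ they are affine in $v_z$, and a treated complete case has probability $v_z/2$. By (5), every multiset with at most $J-1$ elements is silent for the functional with $\ell_z=w_z$.

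The probability that some block in $(K,2K]$ has at least $J$ units is at most $K(CNK^{-1-\alpha_*})^J$. This is below $1/4$ when $K$ is a large multiple of $N^{1/(1+\alpha_*-1/J)}$. Lemma 3 gives
$$M_N^{\rm resp}\ge cN^{-\alpha_*/(1+\alpha_*-1/J)}.$$
As $J\to\infty$, the exponent tends to $\alpha_*/(1+\alpha_*)=1/\lambda=\rho/(2-\rho)$. ∎

### Proof of Lemma 4

Constants in this proof do not depend on $a$ or $\varepsilon$. Mutual information is denoted by $I$.

**Step 1: Estimating integrals of $1/f$.** For $f\in\mathcal F$, put
$$\tilde f=\frac{f-\kappa/2}{1-\kappa/2}\in[\kappa/2,\,1-\kappa].$$
A *batch from $f$* is a sample $Z$ of $n$ i.i.d. pairs $(X_i,B_i)$, where $X_i\sim\nu$ and $B_i$ is Bernoulli with conditional mean $\tilde f(X_i)$. The Kullback–Leibler divergence between the laws of one such pair under $f$ and under $f'$ is at most $CH_1(f-f')$.

Let $(X_i',\Gamma_i)_{i\le n}$ be an independent i.i.d. sample with $X_i'\sim\nu$, $\Gamma_i\in\{0,1\}$ and $\mathbb E[\Gamma_i\mid X'_i]=\gamma(X'_i)$. For each $i$ independently, report $(X_i',1,\Gamma_i)$ with probability $\kappa/2$, and report $(X_i,B_i,0)$ otherwise.

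Read each report as $(X,A,AY)$. Then $X\sim\nu$, $\mathbb P(A=1\mid X)=f(X)$ and $\mathbb E[AY\mid X]=\kappa\gamma(X)/2$. The reports are thus a sample from a single weighting problem whose target is $(\kappa/2)\int\gamma/f\,d\nu$. Apply an estimator with rate $\rho$, rescale it, and average over the reporting coins. This gives a statistic $T$ with
$$\mathbb E\Big|T(Z,X',\Gamma)-\int\frac\gamma f\,d\nu\Big|\le C_1n^{-\rho}\qquad\text{for all } f\in\mathcal F\text{ and all }\gamma. \tag{6}$$

**Step 2: Comparing two functions.** Let $Z$ and $Z'$ be independent batches from $f$ and $f'$. At common independent points $X_i'\sim\nu$, let
$$V_i=f(X_i')+a\xi_i,\qquad V_i'=f'(X_i')+a\xi_i',$$
where the $\xi_i$ and $\xi_i'$ are independent standard Laplace variables. Set $\Gamma_i=1\{V_i'>V_i\}$ and
$$\Lambda=\{T(Z,X',\Gamma)-T(Z,X',1-\Gamma)\}-\{T(Z',X',\Gamma)-T(Z',X',1-\Gamma)\}.$$

Write $u=f'-f$. Then $2\gamma-1=\operatorname{sign}(u)\,\mathbb P(|\xi_1-\xi_1'|<|u|/a)$. By (6), $\Lambda$ is within $4C_1n^{-\rho}$, in mean absolute error, of
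$$\int(2\gamma-1)\frac{u}{ff'}\,d\nu\ \ge\ c\int\min\{|u|/a,1\}\,|u|\,d\nu=cH_a(u).$$
Take $n=\lceil(C_2/\varepsilon)^{1/\rho}\rceil$ with $C_2\ge1$ large. If $H_a(u)>\varepsilon$, Markov's inequality gives $\mathbb P(\Lambda>0)\ge3/4$. Also, $\Lambda$ changes sign when $Z$ and $Z'$ are exchanged. Hence
$$\mathbb E[\operatorname{sign}\Lambda]\ge\tfrac12\ \text{ if }H_a(f-f')>\varepsilon,\qquad \mathbb E[\operatorname{sign}\Lambda]=0\ \text{ if }f=f'. \tag{7}$$

**Step 3: Learning a member of a separated set.** Fix $f_0\in\mathcal F$. Let $F$ be a finite subset of $\{f\in\mathcal F:H_a(f-f_0)\le2\varepsilon\}$ such that $H_a(f-f')>\varepsilon$ for all distinct members.

Draw $f$ uniformly from $F$. Given $f$, independently draw batches $Z_1,Z_2,\dots$ and one sample $O=(X',V)$ as in step 2. The divergence between two standard Laplace laws shifted by $x\ge0$ is $x-1+e^{-x}\le\min(x^2,x)$. Comparing with the law of $O$ under $f_0$ gives $I(f;O)\le2n\varepsilon/a$.

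By the chain rule and the data processing inequality,
$$\sum_{k=1}^{k_0}I(O;Z_k\mid Z_1,\dots,Z_{k-1})\le I(O;f)\le 2n\varepsilon/a.$$
Take $k_0=\lceil128n\varepsilon/a\rceil$. Some $k\le k_0$ then has $I(O;Z_k\mid\mathcal H)\le1/64$, where $\mathcal H=(Z_1,\dots,Z_{k-1})$. Since $X'$ is independent of $(\mathcal H,Z_k)$, this says that
$$I(V;Z_k\mid\mathcal H,X')\le1/64.$$

Draw $f'$ from the posterior given $\mathcal H$, conditionally independently of $f$. Generate $V'$ and $Z'$ from $f'$, using the same points $X'$, and put $Z=Z_k$. Given $(\mathcal H,X')$, the pairs $(V,Z)$ and $(V',Z')$ are i.i.d.

Compare this joint law with the law that makes $V,V',Z,Z'$ independent given $(\mathcal H,X')$, with the same conditional marginals. The divergence between the two is at most $2/64$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under the second law, exchanging $Z$ and $Z'$ shows that $\mathbb E[\operatorname{sign}\Lambda]=0$. Under the first law, therefore, $\mathbb E[\operatorname{sign}\Lambda]\le1/4$.

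Conditioning on $(f,f')$ and using (7) now gives $\mathbb P(f\ne f')\le1/2$. As $f'$ is a randomized function of $\mathcal H$, Fano's inequality yields
$$\log|F|\le2I(f;\mathcal H)+2\log2. \tag{8}$$
Since $n\varepsilon/a\ge1$, the number of pairs in $\mathcal H$ is at most
$$m=nk_0\lesssim n^2\varepsilon/a\lesssim\varepsilon^{-\lambda}/a. \tag{9}$$

**Step 4: The case $a=1$.** Comparing with the law of $\mathcal H$ under $f_0$ gives $I(f;\mathcal H)\lesssim m\varepsilon$. By (8) and (9), $\log|F|\lesssim\varepsilon^{1-\lambda}$.

This bound shows that a maximal separated set $F$ exists. Such a set covers the ball of radius $2\varepsilon$ around $f_0$ at radius $\varepsilon$. Thus
$$\log\mathcal N_1(\varepsilon)\le\log\mathcal N_1(2\varepsilon)+C\varepsilon^{1-\lambda}.$$
One function is a net at any radius of at least one. Summing over dyadic radii gives $\log\mathcal N_1(\varepsilon)\lesssim\varepsilon^{1-\lambda}$.

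**Step 5: General $a$.** Compare the law of $\mathcal H$ with the uniform mixture of its laws under the members of a smallest $(1,\varepsilon')$-net. The mixture density is at least the density under any one member divided by the size of the net. Therefore
$$I(f;\mathcal H)\le\log\mathcal N_1(\varepsilon')+Cm\varepsilon'.$$
With $\varepsilon'=m^{-1/\lambda}$, step 4 bounds this by $Cm^{1-1/\lambda}$. By (8) and (9),
$$\log|F|\lesssim\varepsilon^{1-\lambda}a^{1/\lambda-1}.$$
Summing over dyadic radii as in step 4 proves (3). ∎

### Proof of Theorem 3

Fix $g$, drop it from the notation, and let $\mu(x)=\mathbb E[Y(g)\mid X=x]$. Let $\Pi$ be the class of possible complete case probabilities. Its members take values in $[\kappa^L,1]$.

The functional $H_a$ is nonincreasing in $a$, and it satisfies
$$H_a(u_1+\dots+u_k)\le k^2\sum_iH_a(u_i).$$
Also, $|\prod_lf_l-\prod_lf_l'|\le\sum_l|f_l-f_l'|$. Multiplying nets for the $L$ stages therefore shows that $\Pi$ satisfies (3), with a larger constant.

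Assume $N\ge3$, and split the sample into three parts of size $n=\lfloor N/3\rfloor$. Put $\varepsilon=N^{-1/\lambda}$.

**Step 1: A decomposition of $\Pi$.** Let $\varepsilon_j=2^{-j}\varepsilon$ and $a_j=2^{-\lambda^2j}$. Let $j_*$ be the first index with $a_{j_*}\le\varepsilon$. For $0\le j\le j_*$, the bound (3) provides an $(a_j,\varepsilon_j)$-net $\Pi_j$ with
$$\log(2|\Pi_j|)\lesssim\varepsilon_j^{1-\lambda}a_j^{1/\lambda-1}=N\varepsilon_j/a_j. \tag{10}$$
For each $\pi\in\Pi$, fix $\pi^{(j)}\in\Pi_j$ with $H_{a_j}(\pi-\pi^{(j)})\le\varepsilon_j$. For $j\ge1$, it follows that $H_{a_{j-1}}(\pi^{(j)}-\pi^{(j-1)})\le12\varepsilon_j$.

Define the truncated increments
$$u_j(\pi)=(\pi^{(j)}-\pi^{(j-1)})\,1\{|\pi^{(j)}-\pi^{(j-1)}|\le a_{j-1}\}.$$
They satisfy
$$\|u_j(\pi)\|_\infty\lesssim a_j,\qquad \int u_j(\pi)^2d\nu\lesssim a_j\varepsilon_j. \tag{11}$$
The part removed by truncation has $L_1$ norm at most $12\varepsilon_j$. Moreover, $\|\pi-\pi^{(j_*)}\|_1\le a_{j_*}+\varepsilon_{j_*}\le2\varepsilon$. Hence
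$$\Big\|\pi-\pi^{(0)}-\sum_{j=1}^{j_*}u_j(\pi)\Big\|_1\le14\varepsilon. \tag{12}$$

**Step 2: Estimating the weight.** From now on, $\pi$ denotes the true probability. Let $\hat\pi$ minimize $\sum_i\{D_i-\pi'(X_i)\}^2$ over $\pi'\in\Pi_0$, using the first subsample.

For $\pi'\in\Pi_0$, write $d=\|\pi'-\pi\|_2^2$. The variable $(D-\pi')^2-(D-\pi^{(0)})^2$ is bounded by one in absolute value. Its mean is at least $d-\varepsilon$, and its variance is at most $8(d+\varepsilon)$.

Suppose that $d>C_3\varepsilon$, with $C_3\ge2$. By Bernstein's inequality, the sample mean of this variable is nonpositive with probability at most $\exp(-cC_3N\varepsilon)$. By (10) and a union bound, for large $C_3$ the event
$$\|\hat\pi-\pi\|_2^2\le C_3\varepsilon \tag{13}$$
fails with probability at most $e^{-N\varepsilon}\lesssim\varepsilon^2$.

**Step 3: Fitting the correction.** Condition on the first subsample. Define the finite nonempty class
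$$\mathcal U=\Big\{\tilde\pi^{(0)}-\hat\pi+\sum_{j=1}^{j_*}u_j(\tilde\pi):\ \tilde\pi\in\Pi,\ \|\tilde\pi-\hat\pi\|_2^2\le C_3\varepsilon\Big\}.$$
Let $G=DY/\hat\pi(X)^2$. Its conditional mean is $\eta=\pi\mu/\hat\pi^2$, and both lie in $[0,\kappa^{-2L}]$. With $\mathbb P_n$ denoting the average over the second subsample, put
$$\Xi=\max_{u\in\mathcal U}\Big|\mathbb P_n(Gu)-\int\eta u\,d\nu\Big|.$$

I use the following consequence of Bernstein's inequality [van der Vaart and Wellner (1996), Lemma 2.2.10]. For $k$ functions bounded by $B$ and with variances at most $\sigma^2$, the largest deviation of a sample mean from its expectation has root mean square at most
$$C\Big\{\sigma\sqrt{\log(2k)/n}+B\log(2k)/n\Big\}.$$
At level $j\ge1$ there are at most $|\Pi_j||\Pi_{j-1}|$ increments $u_j$. By (10) and (11), they contribute $O(\varepsilon_j)$.

At level $0$ there are at most $|\Pi_0|$ functions $\tilde\pi^{(0)}-\hat\pi$. Each is bounded by one and has squared $L_2$ norm $O(\varepsilon)$, so they contribute $O(\varepsilon)$. Summing over the levels gives
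$$\mathbb E[\Xi^2]\lesssim\varepsilon^2.$$

Choose a function $\hat\eta$ with values in $[0,\kappa^{-2L}]$ that minimizes
$$\max_{u\in\mathcal U}\Big|\mathbb P_n(Gu)-\int\hat\eta u\,d\nu\Big|$$
to within $\varepsilon$. The criterion depends on $\hat\eta$ only through a bounded finite-dimensional vector. The choice can therefore be made measurably from a finite list.

Since $\eta$ is a candidate, $|\int(\eta-\hat\eta)u\,d\nu|\le2\Xi+\varepsilon$ for every $u\in\mathcal U$. On the event (13), the member of $\mathcal U$ generated by the true $\pi$ is within $14\varepsilon$ of $\pi-\hat\pi$ in $L_1$, by (12). On that event,
$$\Big|\int(\eta-\hat\eta)(\pi-\hat\pi)\,d\nu\Big|\lesssim\Xi+\varepsilon. \tag{14}$$

**Step 4: The estimator.** Let $\hat\theta$ be the average of (4) over the third subsample. The summands are bounded, so the conditional variance is $O(1/N)$. The conditional bias is
$$\int\Big(\frac\mu{\hat\pi}-\hat\eta\Big)(\pi-\hat\pi)\,d\nu=\int(\eta-\hat\eta)(\pi-\hat\pi)\,d\nu-\int\frac{\mu\,(\pi-\hat\pi)^2}{\hat\pi^2}\,d\nu .$$
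By (13) and (14), this is $O(\Xi+\varepsilon)$ outside an event of probability $O(\varepsilon^2)$. It is bounded on that event as well. The mean squared error is therefore $O(\varepsilon^2)=O(N^{-2\rho/(2-\rho)})$. ∎

### Proof of Corollary 2

In the proof of lemma 3, $Y(0)$ is uniform. The density of $Y(1)$ is $1-2\beta$ on $[0,1/2]$ and $1+2\beta$ on $(1/2,1]$. For large $K$, one has $|\beta|\le1/4$ throughout the support of both priors, so the density restriction holds.

The distribution function of $Y(1)$ at $\tau$ equals $\tau-2\beta\min(\tau,1-\tau)$, and its density is at most $2$. Thus $\mathrm{UQTE}_\tau$ has the sign of $\beta$, and its absolute value is at least $|\beta|\min(\tau,1-\tau)$. The testing argument in lemma 3 applies unchanged, and so do both lower bounds.

For the upper bound, let $F_g$ be the distribution function of $Y(g)$, and put $k=\lceil N^{1/\lambda}\rceil$. For $i=1,\dots,k$, apply theorem 3 to the outcome $1\{Y\le i/k\}$. This gives an estimate $\hat F_g(i/k)$ with mean squared error $O(k^{-2})$. Estimate the quantile by
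$$k^{-1}\,\#\{i:\hat F_g(i/k)<\tau\}.$$

With $F_g$ in place of $\hat F_g$, this expression is within $1/k$ of the true quantile. A grid point at distance $d$ from the quantile has $|F_g-\tau|\ge d/2$. By Chebyshev's inequality, it is counted incorrectly with probability at most $\min\{1,C/(kd)^2\}$. These probabilities have a bounded sum over the grid. The mean absolute error is therefore $O(1/k)$ for each group. ∎
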